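# ASYMPTOTIC NORMALITY AND ITS FAILURE FOR NEGATIVELY ASSOCIATED ERRORS WITH ZERO LONG-RUN VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed design regression whose errors are a linear process driven by a strictly stationary, negatively associated sequence $\{e_t\}$, when $s_n^2=\operatorname{Var}(e_1+\cdots+e_n)$ tends to infinity more slowly than $n$. We show that the central limit theorem can then fail for fair $\pm1$ variables, even if $s_n^2/n$ tends to zero arbitrarily slowly. Next, let $v$ be concave, unbounded and regularly varying with index $2H$. Under a moment of order greater than two, the relation $s_n^2\sim v(n)$ guarantees asymptotic normality of the partial sums if and only if $H=1/2$. For $0<H<1/2$ we construct a bounded sequence for which the kernel estimator is not asymptotically normal along any subsequence, for every compactly supported kernel of bounded variation and every summable filter with nonzero sum. The main tool is that two-valued boundary increments of a planar random height function with log-concave edge weights are negatively associated.

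## 1. Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through

$$Y_{ni}=g(i/n)+V_i,\qquad i=1,\dots,n,\tag{1.1}$$

and that its value at a point $x\in(0,1)$ is estimated by

$$g_n(x)=\sum_{i=1}^n w_{ni}Y_{ni},\qquad w_{ni}=\frac1{nh_n}K\Big(\frac{x-i/n}{h_n}\Big),\tag{1.2}$$

where $h_n\to0$ and $nh_n\to\infty$. The errors are of the following type.

**(A1)** $V_t=\sum_{j\in\mathbb Z}\psi_je_{t-j}$, where $\sum_j|\psi_j|<\infty$, $\Psi:=\sum_j\psi_j\ne0$, and $\{e_t\}$ is a stationary negatively associated sequence.

A family of random variables is *negatively associated* (NA) if any two bounded, coordinatewise nondecreasing functions of disjoint finite subfamilies have nonpositive covariance; see Joag-Dev and Proschan [12]. Throughout, "stationary" means strictly stationary with mean zero and finite variance.

Put $S_n=e_1+\cdots+e_n$, $s_n^2=ES_n^2$ and $\gamma_k=-\operatorname{Cov}(e_0,e_k)\ge0$ for $k\ge1$. Since variances are nonnegative, the $\gamma_k$ are summable, and

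$$s_n^2=n\sigma^2+2\sum_{k\ge1}\gamma_k\min(n,k),\qquad \sigma^2:=Ee_0^2-2\sum_{k\ge1}\gamma_k\ge0.\tag{1.3}$$

Thus $s_n^2$ is concave and nondecreasing, and $s_n^2/n$ decreases to the long-run variance $\sigma^2$.

Newman [15] proved that $S_n/\sqrt n\Rightarrow N(0,\sigma^2)$. Roussas [17] treated NA random fields, and Wiroonsri [22] obtained rates for bounded fields with exponentially decaying covariances. For weighted regression estimators with NA errors, asymptotic normality was studied by Yang [23] and by Liang and Jing [13]. Liang and Li [14] derived a Berry–Esseen type bound for linear process errors. They assume that $\max_i|w_{ni}|=O(\operatorname{Var}g_n(x))$, and verify this when the spectral density is bounded away from zero. In the present setting that assumption forces $\sigma^2>0$.

The excluded case $\sigma^2=0$ is a natural one. Negative association describes competition for a limited resource, and $\sigma^2=0$ says that a surplus at one time is, on average, fully repaid at other times. The variance of $g_n(x)$ is then of smaller order than for independent errors. Newman's theorem gives only $S_n/\sqrt n\to0$, and says nothing about $S_n/s_n$.

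For the best known NA families, no restriction beyond $s_n\to\infty$ is needed. This was shown for determinantal processes by Costin and Lebowitz [6] and Soshnikov [21]. It holds for all strongly Rayleigh variables, which form a subclass of the two-valued NA variables; see Borcea, Brändén and Liggett [3] and Ghosh, Liggett and Pemantle [9]. These proofs use algebraic structure. Pemantle [16, Section 1.4] discusses how much distributional information negative association alone can give. For positive association, limits to Newman's theorem were found by Herrndorf [10] and Shashkin [19], in the opposite regime $s_n^2/n\to\infty$. We know of no earlier example of a bounded stationary NA sequence with $s_n\to\infty$ that violates the central limit theorem.

In this paper we construct such a sequence with values $\pm1$, and with $s_n^2/n$ tending to zero as slowly as we please. Hence no lower bound on the variance weaker than Newman's condition $\sigma^2>0$ implies asymptotic normality. We then show that, under a moment of order $2+\delta$, a regularly varying variance guarantees normality exactly when its index is one. For indices strictly between zero and one, the estimator (1.2) can stay at a positive distance from normality although the innovations are bounded. The bounded examples are built from random walks conditioned to remain close to one another.

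Section 2 states the results. Section 3 introduces the conditioned walks and lists the lemmas. The theorems are proved in Section 4 and the lemmas in Section 5.

The letters $C$ and $c$ stand for positive constants that may differ at each occurrence. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$. With $\Phi$ the standard normal distribution function, we put

$$\Delta(T)=\sup_u\Big|P\Big(\frac{T-ET}{\sqrt{\operatorname{Var}T}}\le u\Big)-\Phi(u)\Big|.$$

## 2. The main results

A *profile* is a concave function $v:[0,\infty)\to[0,\infty)$ with $v(0)=0$ and $v(t)\to\infty$. By (1.3), an unbounded variance sequence $s_n^2$ is always the restriction of a profile to the integers. We shall use the following assumption on the kernel.

**(A2)** $K$ is right-continuous, has bounded variation, vanishes outside some interval $[-A,A]$, and satisfies $\int K^2>0$.

For such a kernel, real numbers $t_n$ and positive numbers $m_n\to\infty$, set

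$$T_n=\sum_{i\in\mathbb Z}K\Big(\frac{t_n-i}{m_n}\Big)e_i.\tag{2.1}$$

The choice $K=1_{[0,1)}$, $t_n=m_n=n$ gives $T_n=S_n$.

**Theorem 2.1.** *Let $\varepsilon_n>0$ tend to zero. There is a stationary NA sequence with $P(e_0=1)=P(e_0=-1)=1/2$ such that $s_n\to\infty$, $s_n^2\ge\varepsilon_nn$ for all large $n$, and, along a subsequence,*

$$\frac{S_{n_k}}{s_{n_k}}\Rightarrow\frac{R-R'}{\sqrt{2ER^2}}.$$

*Here $R$ and $R'$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. In particular, the limit has compact support and the central limit theorem fails.*

**Theorem 2.2.** *Let $v$ be a profile that is regularly varying with index $2H$, where $0\le H\le1/2$.*

(a) *If $H=1/2$, let $\{e_t\}$ be any stationary NA sequence with $s_n^2\sim v(n)$ and $E|e_0|^{2+\delta}<\infty$ for some $\delta>0$. Then all sums (2.1) satisfy*

$$\operatorname{Var}T_n\sim v(m_n)\int K^2,\qquad \Delta(T_n)\to0.$$

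(b) *If $0<H<1/2$, there is a bounded stationary NA sequence with $s_n^2\sim v(n)$ for which all sums (2.1) satisfy*

$$\operatorname{Var}T_n\asymp v(m_n),\qquad \liminf_{n\to\infty}\Delta(T_n)>0.$$

(c) *If $H=0$, there is a stationary NA sequence with all moments finite such that $s_n^2=v(n)$ and $S_n/s_n\to0$ in probability.*

The next result needs no regular variation.

**Theorem 2.3.** *Let $v$ be any profile with $v(n)/n\to0$, and let $\kappa>0$. There is a bounded stationary NA sequence such that*

$$1\le\liminf\frac{s_n^2}{v(n)}\le\limsup\frac{s_n^2}{v(n)}\le1+\kappa,\qquad\limsup\Delta(S_n)>0.$$

**Corollary 2.1.** *Assume* (A1) *and* (A2). *If $\{e_t\}$ is as in Theorem* 2.2(a), *then $\Delta(g_n(x))\to0$. If $\{e_t\}$ is the sequence of Theorem* 2.2(b), *then*

$$\liminf_{n\to\infty}\Delta(g_n(x))>0$$

*for every $x\in(0,1)$ and every admissible choice of $K$, $\{h_n\}$ and $\{\psi_j\}$. In both cases $\operatorname{Var}g_n(x)\asymp v(nh_n)/(nh_n)^2$.*

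**Remark 2.1.** (a) Theorem 2.2(a) covers, for example, $s_n^2\sim n/\log n$, where the variance assumption of [14] fails. Its proof combines Newman's inequality with a moment recursion of a kind that goes back to Ibragimov [11]. The main new content of the paper lies in the converse statements.

(b) In Theorem 2.2(a), knowing $s_n^2$ up to a factor $1+\kappa$ is not enough when $v(n)/n\to0$, by Theorem 2.3. Nor can one then take $\delta=0$. The proof of part (c) gives, for every profile with $v(n)/n\to0$, a square integrable example with $s_n^2=v(n)$ and $S_n/s_n\to0$ in probability.

(c) The example in Theorem 2.2(c) is unbounded. We leave open whether a bounded stationary NA sequence with slowly varying $s_n^2\to\infty$ must obey the central limit theorem. Theorem 2.3 does give bounded counterexamples with $s_n^2$ eventually within any prescribed factor greater than one of $\log n$. The variables in Theorems 2.2(b) and 2.3 are not two-valued.

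## 3. Some preliminary lemmas

Negative association is preserved by unions of independent families, by nondecreasing functions of disjoint subfamilies, and by convergence of finite-dimensional distributions [4, 12]. Hence an $L^2$-convergent sum of independent NA sequences is NA. Every pair $(\xi,-\xi)$ is NA.

If $a=(a_i)$ vanishes outside $L$ consecutive integers, put $\mathrm{TV}(a)=\sum_i|a_{i+1}-a_i|$. Summation by parts and the monotonicity of $s_n$ give

$$\Big\|\sum_ia_ie_i\Big\|_2\le s_L\,\mathrm{TV}(a).\tag{3.1}$$

The weights in (2.1) vanish outside $L_n=\lfloor2Am_n\rfloor+1$ consecutive integers and satisfy

$$\mathrm{TV}(a)\le C,\qquad\sum_ia_i^2\sim m_n\int K^2.\tag{3.2}$$

Our source of NA variables is the following. Take a finite triangulation of a closed disc, with vertex set $\mathcal V$ and boundary cycle $u_0,u_1,\dots,u_N=u_0$. Give each edge $xy$ an orientation and a weight $q_{xy}:\mathbb Z\to[0,\infty)$. Each weight is log-concave, which includes the requirement that its support be an interval. For $f:\mathcal V\to\mathbb Z$ set

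$$W(f)=\prod_{xy}q_{xy}\big(f(y)-f(x)\big).$$

**Lemma 3.1.** *Suppose that the weight of each boundary edge is supported on at most two points, and that $\{f:f(u_0)=0,\ W(f)>0\}$ is finite and nonempty. Choose $f$ from this set with probability proportional to $W(f)$. Then the increments $\xi_i=f(u_i)-f(u_{i-1})$, $1\le i\le N$, are NA.*

The closest earlier result that we know is the negative correlation of the steps of one lattice path between two fixed barriers, due to Cohen, Tetali and Yeliussizov [5]. Our proof uses the induction of Feder and Mihail [8], the standard monotonicity of height functions in their boundary values (see Sheffield [20]), and a coupling in the spirit of disagreement percolation [2].

We apply Lemma 3.1 to $r$ walks with steps in $\{0,1\}$, where walks $l$ and $l+1$ must stay within distance $M_l$. Formally, a *bundle* $\mathcal B$ of $r$ walks is a list of positive integers $(M_1,\dots,M_{r-1})$. The vector of gaps lies in $\mathcal Y=\prod_l\{-M_l,\dots,M_l\}$. A step $\omega\in\{0,1\}^r$ changes it by $\partial\omega=(\omega^l-\omega^{l+1})_{l<r}$. For $y,y'\in\mathcal Y$, let $Q(y,y')$ be the number of steps with $\partial\omega=y'-y$.

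Replacing $\omega$ by $1-\omega$ shows that $Q$ is symmetric. We have $Q(y,y)=2$. The steps $(1,\dots,1,0,\dots,0)$ and their complements change a single gap by $\pm1$, so $Q$ is irreducible. Let $\lambda\le2^r$ be its largest eigenvalue, and let $\varphi>0$ be the corresponding eigenvector with $\sum\varphi^2=1$. The formula

$$P(y_0,\omega_1,\dots,\omega_n)=\lambda^{-n}\varphi(y_0)\varphi(y_n)\,1\{y_0,\dots,y_n\in\mathcal Y\},\qquad y_t=y_{t-1}+\partial\omega_t,\tag{3.3}$$

defines a strictly stationary Markov chain. The *output* of the bundle is $e_t=2\omega_t^1-1$. Its long-run variance is denoted by $D(\mathcal B)$. For $r=1$ the output is a sequence of independent fair signs.

**Lemma 3.2.** *The output of a bundle of $r$ walks is a stationary NA sequence of fair signs, and $ES_n^2/n\ge D(\mathcal B)\ge2^{1-r}$ for all $n$. If $r\ge2$, the whole family $\{\omega_t^1,\,-\omega_t^r:t\in\mathbb Z\}$ is NA.*

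For two bundles, let $\mathcal B*_M\mathcal B'$ be the concatenated list $(\mathcal B,M,\mathcal B')$. It ties the last walk of $\mathcal B$ to the first walk of $\mathcal B'$. Let $p_t$ be the transition density of standard Brownian motion killed on leaving $(-1,1)$. Let $(R_0,R_t)$ have density

$$e^{\pi^2t/8}\cos(\pi x/2)\,p_t(x,x')\cos(\pi x'/2),\qquad x,x'\in(-1,1).\tag{3.4}$$

By the eigenfunction expansion of $p_t$, the pair $(R_0,R_t)$ converges in distribution to $(R,R')$ as $t\to\infty$.

**Lemma 3.3.** *Let $D=D(\mathcal B)$, $D'=D(\mathcal B')$, $\theta=D/(D+D')$ and $t>0$. Put $n(M)=\lfloor4tM^2/(D+D')\rfloor$. As $M\to\infty$, the output of $\mathcal B*_M\mathcal B'$ has the following properties.*

(a) *Its finite-dimensional distributions converge to those of the output of $\mathcal B$.*

(b) *With $Z$ standard normal and independent of $(R_0,R_t)$,*

$$\frac{S_{n(M)}}{2M}\Rightarrow\theta(R_t-R_0)+\sqrt{\theta(1-\theta)t}\;Z,$$

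*and the second moments converge.*

Next consider the bundle of two walks with width $M$, and put $\zeta_t^{(M)}=y_t-y_{t-1}\in\{-1,0,1\}$.

**Lemma 3.4.** *The sequence $\zeta^{(M)}$ is stationary and NA. Its partial sums have variance at most $\min(n,4M^2)$, and*

$$0\le-\operatorname{Cov}\big(\zeta_0^{(M)},\zeta_k^{(M)}\big)\le\min\big(M^{-2},\,4M^2k^{-2}\big),\qquad k\ge1.\tag{3.5}$$

*If $a$ vanishes outside $L\le M^2/5$ consecutive integers, then*

$$\Big|\sum_ia_i\zeta_i^{(M)}\Big|\le M\,\mathrm{TV}(a),\qquad\operatorname{Var}\sum_ia_i\zeta_i^{(M)}\ge\frac15\sum_ia_i^2.\tag{3.6}$$

**Lemma 3.5.** *For every profile $v$ with $v(n)/n\to0$, there is a bounded stationary NA sequence whose partial sums have variance asymptotic to $v(n)$.*

**Lemma 3.6.** *Let $U_n$ and $U_n'$ be independent and centered, and let $b_n>0$. Suppose that for large $n$*

$$|U_n|\le Cb_n,\qquad EU_n^2\ge cb_n^2,\qquad E(U_n+U_n')^2\le Cb_n^2.$$

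*Then $\liminf\Delta(U_n+U_n')>0$.*

**Lemma 3.7.** *Let $X_1,\dots,X_k$ be centered, square integrable NA variables. For $p>2$,*

$$E\Big|\sum_jX_j\Big|^p\le C_p\Big\{\sum_jE|X_j|^p+\Big(\sum_jEX_j^2\Big)^{p/2}\Big\}.\tag{3.7}$$

*For real $u_1,\dots,u_k$ and an absolute constant $C$,*

$$\Big|Ee^{i\sum_ju_jX_j}-\prod_jEe^{iu_jX_j}\Big|\le C\sum_{j<l}|u_ju_l|\,|\operatorname{Cov}(X_j,X_l)|.\tag{3.8}$$

Inequality (3.7) is due to Shao [18], and (3.8) to Newman [15].

## 4. Proofs of the main results

*Proof of Theorem* 2.1. We first show that $D(\mathcal B)$ can be arbitrarily small. Apply Lemma 3.3(b) with $\mathcal B'=\mathcal B$ and $t=16$. Since $|R_t-R_0|\le2$,

$$\lim_{M\to\infty}\frac{ES_{n(M)}^2}{n(M)}=\frac{D(\mathcal B)}{2t}\big\{E(R_t-R_0)^2+t\big\}\le\frac58D(\mathcal B).$$

By Lemma 3.2, $D(\mathcal B*_M\mathcal B)\le\frac34D(\mathcal B)$ for large $M$, and this can be iterated.

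Put $r_0=1$. For $k\ge1$, choose a bundle $\mathcal H_k$ with

$$D(\mathcal H_k)\le k^{-2}\,2^{1-r_{k-1}},$$

and let $r_k$ be $r_{k-1}$ plus the number of walks in $\mathcal H_k$. All the $\mathcal H_k$ and $r_k$ are now fixed.

Let $\mathcal B_0$ be the single walk, and let $\mathcal B_k=\mathcal B_{k-1}*_{M_k}\mathcal H_k$, with $M_k$ still to be chosen. Write $P_k$ for the law of the output of $\mathcal B_k$. We apply Lemma 3.3 to $\mathcal B_{k-1}$ and $\mathcal H_k$ with $t=k$. Denote the limit law by $\nu_k$, and put $n_k=n(M_k)$ and $n_0=1$.

The bundle $\mathcal B_{k-1}$ has $r_{k-1}$ walks. Lemma 3.2 therefore gives $1-\theta\le k^{-2}$, however the earlier widths were chosen. Consequently $\nu_k$ converges, together with its second moment, to the law of $R-R'$.

By Lemma 3.3, we can choose the $M_k\ge k$ successively so large that the following hold.

(i) Under $P_k$, the law of $S_{n_k}/(2M_k)$ is within $1/k$ of $\nu_k$, both in Lévy distance and in second moment.

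(ii) The laws of $(e_1,\dots,e_{n_{k-1}})$ under $P_k$ and $P_{k-1}$ are within $2^{-k}n_{k-1}^{-2}$ in total variation.

(iii) $n_k>\max(n_{k-1},2^{r_k})$, and $\varepsilon_n\le2^{-r_{k+1}}$ for all $n\ge n_k$.

By (ii), the finite-dimensional distributions of $P_k$ converge to those of a law $P$. Under $P$, the sequence $\{e_t\}$ is a stationary NA sequence of fair signs. The laws of $(e_1,\dots,e_{n_k})$ under $P$ and $P_k$ are within $2^{-k}n_k^{-2}$ in total variation. Since $0\le S_{n_k}^2\le n_k^2$,

$$\big|s_{n_k}^2-E_{P_k}S_{n_k}^2\big|\le1.\tag{4.1}$$

It follows from (i) that, under $P$,

$$\frac{S_{n_k}}{2M_k}\Rightarrow R-R',\qquad\frac{s_{n_k}^2}{4M_k^2}\to2ER^2.$$

This gives the stated limit. It also gives $s_n\to\infty$, because $s_n$ is nondecreasing.

Finally, Lemma 3.2, (4.1) and (iii) yield $s_{n_k}^2\ge2^{1-r_k}n_k-1\ge2^{-r_k}n_k$. Since $s_n^2/n$ is nonincreasing, for $k\ge2$ and $n_{k-1}\le n\le n_k$ we obtain $s_n^2/n\ge2^{-r_k}\ge\varepsilon_n$. $\square$

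*Proof of Theorem* 2.2(a). We may assume $\delta\le1$. Put $p=2+\delta$ and $\beta_n=E|S_n|^p/s_n^p$. For fixed $k$ we have $s_{kn}^2\sim ks_n^2$. Applying (3.7) to $k$ consecutive blocks gives, for large $n$,

$$\beta_{kn}\le2C_p\big(k^{-\delta/2}\beta_n+1\big).$$

Fix $k\ge2$ with $2C_pk^{-\delta/2}\le1/2$. Then $\sup_j\beta_{k^j}<\infty$. Expanding $n$ in base $k$ and using Minkowski's inequality, we get

$$\|S_n\|_p\le C\sum_{k^j\le n}s_{k^j}\le Cs_n,\tag{4.2}$$

because $s_{k^{j+1}}/s_{k^j}\to\sqrt k$.

Now fix $u\in\mathbb R$ and an integer $r$, and put $q=\lfloor n/r\rfloor$. The difference $S_n-S_{rq}$ is bounded in $L^2$, and $s_n^2\sim rs_q^2$. All covariances between the $r$ blocks of length $q$ are nonpositive, so (3.8) gives

$$\Big|Ee^{iuS_{rq}/(\sqrt r\,s_q)}-\big(Ee^{iuS_q/(\sqrt r\,s_q)}\big)^r\Big|\le Cu^2\,\frac{rs_q^2-s_{rq}^2}{rs_q^2}\to0.$$

By (4.2) and Taylor's formula, the $r$-th power equals $e^{-u^2/2}+O(r^{-\delta/2})$, uniformly in $q$. Letting $n\to\infty$ and then $r\to\infty$ shows that $S_n/s_n\Rightarrow N(0,1)$.

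For $s\in[-A,A]$ define

$$X_n(s)=v(m_n)^{-1/2}\sum_{i:\ s\le(t_n-i)/m_n\le A}e_i.$$

By regular variation, the increment of $X_n$ over an interval of length $\ell$ has variance tending to $\ell$, and increments over disjoint intervals have covariance tending to zero. Each increment is asymptotically normal, and by (3.8) disjoint increments are asymptotically independent. Thus the finite-dimensional distributions and covariances of $X_n(s)$ converge to those of $B(A-s)$, where $B$ is a Brownian motion. Moreover,

$$\limsup_n\sup_{|s-s'|\le\epsilon}E\big(X_n(s)-X_n(s')\big)^2\le\epsilon.$$

Therefore $T_n/\sqrt{v(m_n)}=\int_{[-A,A]}X_n\,dK$ is approximated in $L^2$ by Riemann–Stieltjes sums, uniformly for large $n$. It converges in distribution and in variance to $\int_{[-A,A]}B(A-s)\,dK(s)$, whose law is $N(0,\int K^2)$. $\square$

*Proof of Theorem* 2.2(b). Put $\gamma_k^*=H(1-2H)v(k)/k^2$. Karamata's theorem gives

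$$2\sum_{k\ge1}\gamma_k^*\min(n,k)\sim2H(1-2H)\Big(\frac1{2H}+\frac1{1-2H}\Big)v(n)=v(n).\tag{4.3}$$

Take independent sequences $\zeta^{(2^j)}$, $j\ge0$, and for a small $\kappa>0$ set

$$e_t'=\sum_{j\ge0}\alpha_j\zeta_t^{(2^j)},\qquad\alpha_j=\big(\kappa\,4^{-j}v(4^j)\big)^{1/2}.$$

Since $H<1/2$, we have $\sum_j\alpha_j<\infty$. So $\{e_t'\}$ is bounded, stationary and NA. By (3.5),

$$\gamma_k':=-\operatorname{Cov}(e_0',e_k')\le\frac{4\kappa}{k^2}\sum_{4^j\le k}v(4^j)+\kappa\sum_{4^j>k}\frac{v(4^j)}{16^j}\le C\kappa\,\frac{v(k)}{k^2}.$$

For the first sum we used $v(4^{j+1})/v(4^j)\to4^{2H}>1$. For the second we used that $v(t)/t$ is nonincreasing. Fix $\kappa$ so small that $\gamma_k'\le\gamma_k^*/2$ for every $k$.

Each $\zeta^{(M)}$ has long-run variance zero. By (1.3), the partial sums of $\{e_t'\}$ therefore have variance $2\sum_k\gamma_k'\min(n,k)$. The function

$$\tilde v(t)=2\sum_{k\ge1}(\gamma_k^*-\gamma_k')\min(t,k)$$

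is a profile with $\tilde v(n)/n\to0$. Let $\{e_t''\}$ be an independent sequence supplied by Lemma 3.5 for $\tilde v$, and put $e_t=e_t'+e_t''$. This sequence is bounded, stationary and NA, and $s_n^2\sim v(n)$ by (4.3).

Let $T_n=\sum_ia_ie_i$ be any sum (2.1). By (3.1) and (3.2), $ET_n^2\le Cv(m_n)$. Let $j$ be the least integer with $4^j\ge5L_n$, so that $4^j\asymp m_n$, and put

$$U_n=\alpha_j\sum_ia_i\zeta_i^{(2^j)}.$$

Then $U_n$ and $T_n-U_n$ are independent. By (3.2) and (3.6),

$$|U_n|\le C\alpha_j2^j\le C\sqrt{v(m_n)},\qquad EU_n^2\ge c\,\alpha_j^2m_n\ge c\,v(m_n).$$

Hence $\operatorname{Var}T_n\asymp v(m_n)$, and Lemma 3.6 gives $\liminf\Delta(T_n)>0$. $\square$

*Proof of Theorem* 2.2(c). At first let $v$ be any profile with $v(n)/n\to0$. The differences $d_k=v(k)-v(k-1)$ decrease to zero. With $\gamma_k=(d_k-d_{k+1})/2$ we have

$$v(n)=2\sum_{k\ge1}\gamma_k\min(n,k).\tag{4.4}$$

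Put $b_k=\max(v(k),\sqrt{v(1)})$, so that $\gamma_k\le b_k^2$. Take independent symmetric variables $\xi_{k,t}\in\{0,\pm b_k\}$ with $P(\xi_{k,t}\ne0)=\gamma_k/b_k^2$, and set

$$e_t=\sum_{k\ge1}(\xi_{k,t}-\xi_{k,t-k}).$$

The independent pairs $(\xi_{k,t},-\xi_{k,t})$ form an NA family, and different $e_t$ are sums over disjoint parts of it. So $\{e_t\}$ is stationary and NA. After cancellation, $S_n$ contains exactly $2\min(n,k)$ variables with first index $k$. Hence $s_n^2=v(n)$.

By (4.4), the indices $k$ with $v(k)\le v(n)^{2/3}$ contribute at most $v(n)^{2/3}$ to the variance of $S_n$. The contribution of the other indices is nonzero with probability at most

$$v(n)^{-4/3}\sum_k2\gamma_k\min(n,k)=v(n)^{-1/3}.$$

Thus $S_n/s_n\to0$ in probability.

Formula (4.4) also gives $\sum_{k\ge n}\gamma_k\le v(n)/n$. If $v$ is slowly varying, summing over dyadic blocks shows that $\sum_k\gamma_kb_k^p<\infty$ for every $p>0$. By (3.7), all moments of $e_0$ are then finite. $\square$

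*Proof of Theorem* 2.3. Choose squares $N_j=M_j^2$ increasing so quickly that

$$v(N_{j+1})\ge2v(N_j),\qquad \frac{v(N_{j+1})}{N_{j+1}}\le\frac{v(N_j)}{2N_j}.$$

Put $\alpha_j=(\kappa v(N_j)/(10N_j))^{1/2}$, a summable sequence. Let $e_t=e_t''+\sum_j\alpha_j\zeta_t^{(M_j)}$, where all the sequences are independent and $\{e_t''\}$ is given by Lemma 3.5 for $v$. By Lemma 3.4, the series contributes to $s_n^2$ at most

$$\frac\kappa{10}\Big(4\sum_{N_j\le n}v(N_j)+n\sum_{N_j>n}\frac{v(N_j)}{N_j}\Big)\le\kappa v(n).$$

This proves the bounds on the variance.

For $n=\lfloor N_j/5\rfloor$, let $U_n=\alpha_j\sum_{i=1}^n\zeta_i^{(M_j)}$. By (3.6), $|U_n|\le C\sqrt{v(n)}$ and $EU_n^2\ge cv(n)$. Lemma 3.6, applied along this subsequence, completes the proof. $\square$

*Proof of Corollary* 2.1. Take $m_n=nh_n$ and $t_n=nx$ in (2.1), and call the weights $a_i$. For large $n$ they vanish outside $\{1,\dots,n\}$, so

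$$m_n\{g_n(x)-Eg_n(x)\}-\Psi T_n=\sum_j\psi_j\sum_i(a_{i+j}-a_i)e_i.$$

The inner sum has $L^2$ norm at most $|j|s_1\mathrm{TV}(a)\le C|j|$. By (3.1) its norm is also at most $C\sqrt{v(m_n)}$. Since $v(m_n)\to\infty$, dominated convergence shows that the right side is $o(\sqrt{v(m_n)})$ in $L^2$.

In both cases $\operatorname{Var}T_n\asymp v(m_n)$. This gives the order of $\operatorname{Var}g_n(x)$. It also shows that the standardized estimator differs from $\operatorname{sign}(\Psi)T_n/\sqrt{\operatorname{Var}T_n}$ by $o(1)$ in $L^2$. Along any subsequence, one of them is asymptotically standard normal exactly when the other is. Theorem 2.2 now gives both assertions. $\square$

## 5. Proofs of lemmas

We need two known results.

**Lemma 5.1** (Ahlswede and Daykin [1]). *Let $F_1,\dots,F_4$ be finitely supported nonnegative functions on $\mathbb Z^{\mathcal V}$. If $F_1(f)F_2(f')\le F_3(f\vee f')F_4(f\wedge f')$ for all $f,f'$, then $(\sum F_1)(\sum F_2)\le(\sum F_3)(\sum F_4)$.*

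**Lemma 5.2** (Feder and Mihail [8]; see [3, Theorem 4.8]). *Consider a class of laws of finite random vectors with coordinates in $\{0,1\}$ that is closed under conditioning on the value of a coordinate. Suppose that under each law the sum of the coordinates is constant and distinct coordinates have nonpositive covariance. Then every law in the class is NA.*

*Proof of Lemma* 3.1. After subtracting constants, the $\xi_i$ take values in $\{0,1\}$ and have a constant sum. Conditioning on one of them restricts an edge weight to a single point, which gives a model of the same kind. By Lemma 5.2 and cyclic relabelling, it is enough to prove that

$$\operatorname{Cov}(\xi_1,\xi_i)\le0,\qquad i\ne1.\tag{5.1}$$

We may assume that $\xi_1$ takes two values, $b$ and $b+1$.

*Step 1: monotonicity.* Along any edge, the increments of $f\vee f'$ and $f\wedge f'$ lie between those of $f$ and $f'$ and have the same sum. Log-concavity therefore gives

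$$W(f)W(f')\le W(f\vee f')W(f\wedge f').$$

Let $\mathcal A\subset\mathcal V$ be nonempty. For $a:\mathcal A\to\mathbb Z$, let $\Omega_a$ be the finite set of extensions of $a$ with positive weight. When it is nonempty, let $\mu_a$ be the law on it that is proportional to $W$.

Suppose that $a\le a'$ and that both have such extensions. Fix a vertex $x$ and an integer $s$, and apply Lemma 5.1 with

$$F_1=W1_{\Omega_a}1_{\{f(x)\ge s\}},\quad F_2=W1_{\Omega_{a'}},\quad F_3=W1_{\Omega_{a'}}1_{\{f(x)\ge s\}},\quad F_4=W1_{\Omega_a}.$$

We obtain $\mu_a(f(x)\ge s)\le\mu_{a'}(f(x)\ge s)$.

Also, $\mu_{a+1}$ is the image of $\mu_a$ under $f\mapsto f+1$. Hence, if $a\le a'\le a+1$, the quantile coupling of $f(x)$ under $\mu_a$ with $f'(x)$ under $\mu_{a'}$ satisfies

$$f'(x)-f(x)\in\{0,1\}.\tag{5.2}$$

*Step 2: exploration.* We couple a function $f$ conditioned on $\xi_1=b$ with a function $f'$ conditioned on $\xi_1=b+1$. Start from

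$$f(u_0)=f'(u_0)=0,\qquad f(u_1)=b,\qquad f'(u_1)=b+1.$$

To *reveal* a new vertex $x$, draw $f(x)$ from its conditional law given the revealed values of $f$, and draw $f'(x)$ from its conditional law given the revealed values of $f'$, using the quantile coupling. By (5.2) and induction, each revealed vertex has a *colour* $f'-f\in\{0,1\}$.

The edge $u_0u_1$ has endpoints of different colours. Enter the triangle that contains it, and reveal the third vertex if it is not yet revealed. Exactly one other edge of this triangle has endpoints of different colours. Cross that edge and continue in the same way.

Each visited triangle has exactly two such edges, each edge lies in at most two triangles, and we started at a boundary edge. So no triangle is visited twice, and the exploration ends by crossing a boundary edge $u_{j-1}u_j$ with $j\ne1$.

The midpoints of the crossed edges, joined in order, form a simple arc that cuts the disc in two. Let $\mathcal V_1$ be the set of vertices on the same side as $u_1$. Its boundary vertices are $u_1,\dots,u_{j-1}$. The edges between $\mathcal V_1$ and its complement are exactly the crossed edges, and the revealed vertices are exactly their endpoints.

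Two successive crossed edges share a vertex. Their other two endpoints have the same colour, and so are joined by an uncrossed edge. It follows that a revealed vertex has colour $1$ exactly when it belongs to $\mathcal V_1$.

*Step 3: completion.* Let $a$ and $a'$ be the revealed values of $f$ and $f'$. The map $f\mapsto f+1_{\mathcal V_1}$ takes the extensions of $a$ bijectively to those of $a'$. It does not change the increment on any uncrossed edge. On the crossed edges the increments are determined by $a$, respectively $a'$, and have positive weight. So the map multiplies $W$ by a positive constant and carries $\mu_a$ to $\mu_{a'}$. We finish the coupling by drawing $f$ from $\mu_a$ and setting $f'=f+1_{\mathcal V_1}$.

At every stage, given the whole history, each function was sampled from its conditional law given its own revealed values. Thus $f$ and $f'$ have the required marginal laws, although the order of the vertices was chosen adaptively. In this coupling $\xi_j'=\xi_j-1$, and $\xi_i'=\xi_i$ for $i\ne1,j$. Therefore

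$$E(\xi_i\mid\xi_1=b+1)\le E(\xi_i\mid\xi_1=b),\qquad i\ne1,$$

which is (5.1). $\square$

*Proof of Lemma* 3.2. The case $r=1$ is trivial, so let $r\ge2$. Triangulate the grid $\{-N,\dots,N\}\times\{1,\dots,r\}$ by adding one diagonal to each square, and give the diagonals constant weight. Give the other edges the indicator weights of the constraints

$$f(t,l)-f(t-1,l)\in\{0,1\},\qquad|f(t,l)-f(t,l+1)|\le M_l,\qquad f(\pm N,l)=f(\pm N,l+1).$$

Put $\omega_t^l=f(t,l)-f(t-1,l)$. The boundary cycle runs forward along row $1$ and backward along row $r$. By Lemma 3.1, the family $\{\omega_t^1,-\omega_t^r\}$ is NA.

In this finite model, an admissible $(y_0,\omega_1,\dots,\omega_n)$ has probability

$$\frac{Q^N(0,y_0)\,Q^{N-n}(y_n,0)}{Q^{2N}(0,0)}.$$

By the Perron–Frobenius theorem this tends to (3.3) as $N\to\infty$, so negative association passes to the stationary chain. The symmetry $(y,\omega)\mapsto(-y,1-\omega)$ shows that the signs are fair.

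Condition on the path $(y_t)$. The step $\omega_t$ is determined when $y_t\ne y_{t-1}$. At the other times the steps are independent and uniform on $\{(0,\dots,0),(1,\dots,1)\}$. Hence

$$ES_n^2\ge nP(y_1=y_0)=2n/\lambda\ge2^{1-r}n.$$

Finally, $ES_n^2/n$ decreases to $D(\mathcal B)$ by (1.3). $\square$

*Proof of Lemma* 3.3. Constants in this proof may depend on $\mathcal B$, $\mathcal B'$ and $t$, but not on $M$.

Run the chains of $\mathcal B$ and $\mathcal B'$ independently. Let $y_n$ now denote the pair of their gap vectors, and let $\varpi$ be its stationary law. Let $z_n\in\mathbb Z$ be the unconstrained gap between the last walk of $\mathcal B$ and the first walk of $\mathcal B'$. The chain $(y_n,z_n)$ has a kernel $\mathsf P$ that is reversible for the product of $\varpi$ and counting measure, by the symmetry $\omega\mapsto1-\omega$. Write $E_{y,z}$ for its expectations, and let $\tau$ be the first time at which $|z_n|>M$.

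Let $\rho_M$ be the largest eigenvalue of $\mathsf P$ restricted to $\{|z|\le M\}$. Let $u_M$ be the positive eigenfunction, extended by zero and normalized by

$$M^{-1}\sum_{y,z}\varpi(y)u_M(y,z)^2=1.$$

For the bundle $\mathcal B*_M\mathcal B'$, the eigenvector in (3.3) is $(\varpi/M)^{1/2}u_M$. Its eigenvalue is $\rho_M$ times the product of the eigenvalues of $\mathcal B$ and $\mathcal B'$. Hence the expectation, for this bundle, of a function $F$ of the first $n$ steps is

$$E_MF=\frac{\rho_M^{-n}}M\sum_{y,z}\varpi(y)\,u_M(y,z)\,E_{y,z}\big[F\,u_M(y_n,z_n);\ \tau>n\big].\tag{5.3}$$

*Step 1: compactness.* Consider the Dirichlet form

$$\mathcal E(u)=\frac12\sum\varpi(y)\,\mathsf P\big((y,z),(y',z')\big)\{u(y,z)-u(y',z')\}^2.$$

The test function $(M-|z|)_+$ has energy at most $CM$ and squared norm at least $cM^3$. By the variational principle,

$$0\le1-\rho_M\le CM^{-2},\qquad\mathcal E(u_M)=(1-\rho_M)M\le C/M.$$

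Any one coordinate of $(y,z)$ can change by $\pm1$ in a single step, within the state space, with probability bounded below. The Cauchy–Schwarz inequality therefore gives

$$|u_M(y,z)-u_M(y',z')|\le C\Big(\frac{1+|z-z'|}M\Big)^{1/2}.$$

By the Arzelà–Ascoli theorem, every sequence $M\to\infty$ has a subsequence along which

$$\sup_{y,z}|u_M(y,z)-u(z/M)|\to0,\qquad\rho_M^{-n(M)}\to b\in[1,\infty).$$

Here $u\ge0$ is continuous, vanishes outside $(-1,1)$, and satisfies $\int u^2=1$.

*Step 2: identification of the limit.* Let $S_n$ and $S_n'$ be the partial sums of the two independent outputs, and put

$$G_n=\frac{S_n-S_n'}2,\qquad J_n=\frac{(1-\theta)S_n+\theta S_n'}2.$$

Then $S_n/2=\theta G_n+J_n$. Also $z_n-z_0=G_n+O(1)$, because the gaps inside $\mathcal B$ are bounded.

Apply the invariance principle for additive functionals of finite irreducible Markov chains, which holds from every initial state. Scale space by $M$ and time by $4M^2/(D+D')$. Since $(1-\theta)D=\theta D'$, the pair $(G,J)$ converges to two independent Brownian motions, with variances $1$ and $\theta(1-\theta)$ per unit time.

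We may therefore pass to the limit, with $n=n(M)$ and $z=\lfloor Mx\rfloor$, in the identity

$$u_M(y,z)=\rho_M^{-n}E_{y,z}[u_M(y_n,z_n);\ \tau>n].$$

This gives $u(x)=b\int p_t(x,x')u(x')\,dx'$ for $|x|<1$. The only nonnegative normalized eigenfunction of $p_t$ is $\cos(\pi x/2)$. So $u(x)=\cos(\pi x/2)$ and $b=e^{\pi^2t/8}$, and the convergence in Step 1 holds along the full sequence.

*Step 3: conclusion.* For fixed $n$ we have $\rho_M^{-n}\to1$ and $u_M(y_n,z_n)=u(z_0/M)+o(1)$ uniformly. Also $\tau>n$ whenever $|z_0|\le M-n$. Hence the right side of (5.3) tends to the stationary expectation of $F$ for the independent bundles. This proves (a).

Now take $n=n(M)$, and let $F$ be a bounded continuous function of

$$S_n/(2M)=\theta G_n/M+J_n/M.$$

In the limit, the weight in (5.3) depends only on the starting point and the path of the first Brownian motion, and it gives the endpoints of that path the density (3.4). The second Brownian motion remains independent. Dominated convergence yields the limit in (b).

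By Lemma 3.2 and (3.7), $E_MS_{n(M)}^4\le Cn(M)^2\le CM^4$. So the second moments converge as well. $\square$

*Proof of Lemma* 3.4. We omit the superscript. Since $\zeta_t=\omega_t^1+(-\omega_t^2)$, Lemma 3.2 shows that $\zeta$ is NA. Its partial sums equal $y_n-y_0$, so their variance is at most $\min(n,4M^2)$.

Put $\vartheta=\pi/(2M+2)$. The matrix $Q$ is tridiagonal with entries $1,2,1$. It is positive semidefinite, and

$$\lambda=2+2\cos\vartheta,\qquad\varphi(y)=\frac{\cos\vartheta y}{\sqrt{M+1}}.$$

In particular $E\zeta_0^2=1-2/\lambda\ge2/5$.

The kernel $\mathsf P$ of $(y_t)$ is self-adjoint on $L^2(\varphi^2)$, with spectrum in $[0,1]$. Let $\iota(y)=y$. A direct calculation gives

$$(I-\mathsf P)\iota(y)=\tan(\vartheta/2)\tan(\vartheta y),\qquad\|(I-\mathsf P)\iota\|^2=\frac M{M+1}\tan^2(\vartheta/2)\le M^{-2}.$$

Furthermore,

$$-\operatorname{Cov}(\zeta_0,\zeta_k)=\big\langle\iota,(I-\mathsf P)^2\mathsf P^{k-1}\iota\big\rangle.$$

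This is at most $M^{-2}$ by the preceding bound. It is also at most $4M^2/k^2$, because $\|\iota\|\le M$ and $(1-s)^2s^{k-1}\le4/k^2$ on $[0,1]$. This proves (3.5).

The first bound in (3.6) follows from $\sum_ia_i\zeta_i=\sum_i(a_i-a_{i+1})y_i$. For the second,

$$\operatorname{Var}\sum_ia_i\zeta_i\ge\frac25\sum_ia_i^2-\frac1{M^2}\Big(\sum_i|a_i|\Big)^2\ge\Big(\frac25-\frac L{M^2}\Big)\sum_ia_i^2.\qquad\square$$

*Proof of Lemma* 3.5. The differences $d_k=v(k)-v(k-1)$ are positive and decrease to zero. Let $\tilde d_k$ be the smallest number of the form $d_1l^{-4}$, with $l$ a positive integer, that is at least $d_k$. Then $\tilde d_k$ decreases to zero and $\tilde d_k\sim d_k$.

Put $b_k=\{(\tilde d_k-\tilde d_{k+1})/2\}^{1/2}$. For each $l$, at most one index $k$ has both $\tilde d_k=d_1l^{-4}$ and $b_k\ne0$. Hence $\sum_kb_k\le\sqrt{d_1}\sum_ll^{-2}<\infty$.

With independent fair signs $\xi_{k,t}$, set

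$$e_t=\sum_{k\ge1}b_k(\xi_{k,t}-\xi_{k,t-k}).$$

This sequence is bounded and stationary. It is NA, as in the proof of Theorem 2.2(c). Its partial sums have variance

$$2\sum_kb_k^2\min(n,k)=\sum_{k\le n}\tilde d_k\sim v(n).\qquad\square$$

*Proof of Lemma* 3.6. Suppose that $\Delta(U_n+U_n')\to0$ along a subsequence. Divide both summands by the standard deviation of their sum, which is of order $b_n$. Along a further subsequence they converge jointly to independent variables $U$ and $U'$, and $U+U'$ is standard normal.

The rescaled $U_n$ are uniformly bounded and have variances bounded away from zero. So $U$ is bounded and nondegenerate. Cramér's theorem [7] states that independent summands of a normal variable are normal or constant, which is a contradiction. $\square$
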